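# Recovering an Advection-Diffusion Field from a Single LIDAR Beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many LIDAR beams are needed to estimate the state of an advection-diffusion equation on a $d$-dimensional cube, with an error that stays bounded as the prior becomes flat. In three dimensions, one straight beam of any length and almost any direction is enough in an arbitrarily short time $T$, and the noise is amplified by $\exp(T^{-3+o(1)})$. In two dimensions, every beam that is not parallel to a side or a diagonal is enough. In four or more dimensions, no finite number of beams is enough. More generally, almost every flat sensor of dimension $m$ gives stable recovery exactly when $d\le 2m+1$, and we find the sharp exponent of the amplification. The main tool is a construction of multivariate Lagrange polynomials with nearly minimal degree and controlled coefficients.

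**AMS Subject Classification:** 62K05, 93B07, 35K05, 41A05

## 1. Introduction

Optimal sensor placement asks where a limited amount of data should be collected in order to estimate the state of a physical system. A LIDAR restricts the choice, because it measures only along straight beams. Yu and Anitescu [17] computed A-optimal beam directions for an advection-diffusion equation on a square, with a fixed fraction of the directions selected and a fixed Gaussian prior. Under a fixed prior every design has a finite error, so the optimization does not show whether the beams determine the field on their own. We ask how many beams this takes, and in which directions.

We use the model of [17, §5], in any dimension $d\ge2$ and without discretizing space or time. On $\Omega=(-1,1)^d$, with a constant wind $\mathbf c\in\mathbb R^d$ and diffusivity $\mu>0$, the field satisfies

$$
u_t+\mathbf c\cdot\nabla u-\mu\Delta u=0,\qquad u|_{\partial\Omega}=0,\qquad u(0)=u_0\in L^2(\Omega). \tag{1.1}
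$$

We write $u(t)=S_tu_0$. A *flat sensor* of dimension $m$, $1\le m<d$, is a disc $\{x_0+y: y\in V,\ |y|<r\}\subset\Omega$, where $r>0$ and the *direction* $V$ is an $m$-dimensional subspace. A *beam* is a flat sensor of dimension one.

Let $\Sigma$ be a finite union of flat sensors of dimension $m$, with its $m$-dimensional measure. The parameter-to-observable map is $\mathcal Fu_0=u|_{\Sigma\times(T/2,T)}$, where the delay $T/2$ makes $\mathcal F$ bounded between the $L^2$ spaces. With white prior and noise,

$$
\Gamma_{\rm post}=\sigma_{\rm noise}^2(\mathcal F^*\mathcal F+\alpha I)^{-1},\qquad \alpha=\sigma^2_{\rm noise}/\sigma^2_{\rm prior}.
$$

The A-optimal criterion for the state $u(T)$, per unit noise variance and in the limit of a flat prior, is

$$
\phi_\Sigma(T)=\sup_{\alpha>0}\ \operatorname{tr}\big(S_T(\mathcal F^*\mathcal F+\alpha I)^{-1}S_T^*\big).
$$

It is governed by the smallest constant $K_\Sigma(T)\in(0,\infty]$ in the observability inequality

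$$
\|u(T)\|_{L^2(\Omega)}\le K_\Sigma(T)\,\|u\|_{L^2(\Sigma\times(0,T))}\quad\text{for all }u_0 \tag{1.2}
$$

(see Appendix A). We call $\Sigma$ *stable* if $K_\Sigma(T)<\infty$ for every $T>0$.

In this paper, we prove that if $d\le2m+1$, then one flat sensor in almost every direction is stable, and as $T\to0$,

$$
K_\Sigma(T)=\exp\big(T^{-\beta+o(1)}\big),\qquad \phi_\Sigma(T)=\exp\big(T^{-\beta+o(1)}\big),\qquad \beta=\frac{d}{2m+2-d}. \tag{1.3}
$$

Adding finitely many sensors does not lower $\beta$. If $d\ge2m+2$, both quantities are infinite for every finite union and every $T$. For beams the answer is as follows, whatever the wind.

| Dimension | Beams needed | Noise amplification |
|---|---|---|
| $d=2$ | one, in any direction not parallel to a side or a diagonal | $\exp(T^{-1+o(1)})$ |
| $d=3$ | one, in almost every direction | $\exp(T^{-3+o(1)})$ |
| $d\ge4$ | no finite number suffices | $\infty$ |

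Inequalities like (1.2) have a long history for the heat equation. They hold for open sets [7, 11] and for sets of positive measure [3]. Following Burq and Moyano [4], Green, Le Balc'h, Martin and Orsoni [9] proved them for all sets of Hausdorff dimension greater than $d-1$; see [18] for a logarithmic refinement. They also hold on a hypersurface if the normal derivative is measured as well [8].

For thinner sets, with only $u$ measured, the earlier examples we know are one-dimensional or have a product structure. These include a suitable point of an interval [6], a cross-section of a cylinder or part of one [2, 15], and the Cartesian products of [9], some of which have dimension zero. The closest work is [9], which asks whether a line of irrational slope observes the heat equation on the square [9, §1.2 and Question 3.14]. Theorem 4.3 answers this affirmatively, and also covers every rational slope other than $0$ and $\pm1$. We know of no earlier positive result for a flat sensor of codimension two or more.

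Our approach goes through interpolation. Along a beam with direction $e$, the Fourier mode $k$ is seen only through the pair $(k\cdot e,|k|^2)$. In three dimensions we must therefore separate about $N^3$ points of the plane, one for each $|k|\le N$. Products of lines do this with degree about $N^2$, which is too expensive to be absorbed by the dissipation $e^{-N^2t}$. We reach degree $N^{3/2+\varepsilon}$, with coefficients at most $\exp(N^{3/2+\varepsilon})$. The construction combines reduction modulo a prime, the counting behind Siegel's lemma [16], and a random ordering in the spirit of [14]. It shows that if every subset of the nodes has nearly full rank, then the whole interpolation problem obeys a bound of this size. The passage from low frequencies to (1.2) is the method of Lebeau and Robbiano [11, 13].

We construct the interpolating polynomials in §2, and prove (1.3) and the dimension threshold in §3. In §4 we treat individual beam directions in two and three dimensions, and §5 lists what remains open. Two standard arguments are given in the appendices.

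## 2. Polynomial Interpolation at Projected Lattice Points

In this section $1\le m<d\le 2m+1$. For an $m\times d$ matrix $E$, put

$$
\gamma=\frac d{m+1}\in[1,2),\qquad B_N=\mathbb Z^d\cap[-N,N]^d,\qquad z_k(E)=(Ek,|k|^2).
$$

Interpolation at the $(2N+1)^d$ nodes $z_k(E)\in\mathbb R^{m+1}$, $k\in B_N$, needs degree at least of order $N^\gamma$, by counting monomials. We show that slightly more is enough.

Let $X$ be an $m\times d$ matrix of indeterminates and let $Z=(Z_1,\dots,Z_{m+1})$. For $P\in\mathbb Z[X,Z]$ write

$$
P[k]=P(X,z_k(X))\in\mathbb Z[X].
$$

Degrees are total degrees. We write $|P|_1$ for the sum of the absolute values of the coefficients, so that $|PQ|_1\le|P|_1|Q|_1$. For $k\in B_N$,

$$
\deg P[k]\le\deg P,\qquad |P[k]|_1\le |P|_1\,(dN^2)^{\deg_ZP}. \tag{2.1}
$$

Fix $\varepsilon\in(0,1)$. Choose a prime $p\in[N^{\gamma+\varepsilon},2N^{\gamma+\varepsilon}]$ and set $D=(m+1)p$. Throughout the section $N$ is large, and the constants $C$ depend only on $d,m,\varepsilon$.

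### 2.1 Rank of the Interpolation Matrix

**Claim 2.1.** *For every $Y\subset B_N$, the matrix $\big(z_k(X)^\nu\big)_{k\in Y,\ |\nu|\le D}$ has rank at least $\frac78|Y|$ over $\mathbb Q(X)$.*

*Proof.* Any given value of $|l|^2$ is taken by at most $CN^{d-2+\varepsilon/2}$ points $l\in B_N$. To see this, fix $d-2$ coordinates and use the divisor bound for sums of two squares. Hence, for each $k\in B_N$,

$$
\#\{l\in B_N: |l|^2\equiv|k|^2 \bmod p\}\le C\Big(\frac{N^2}{p}+1\Big)N^{d-2+\varepsilon/2}.
$$

Choose $\bar E\in\mathbb F_p^{m\times d}$ uniformly at random. Since $p>2N$, distinct $k,l\in B_N$ are distinct modulo $p$, so $\bar Ek=\bar El$ with probability $p^{-m}$. The probability that $z_k(\bar E)=z_l(\bar E)$ for some $l\in B_N\setminus\{k\}$ is therefore at most

$$
C\Big(\frac{N^{d+\varepsilon/2}}{p^{m+1}}+\frac{N^{d-2+\varepsilon/2}}{p^{m}}\Big)\le CN^{-\varepsilon/2}\le\frac18 .
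$$

Here we used $(m+1)\gamma=d$ and $m\gamma=d-\gamma>d-2$.

So for some $\bar E$, at least $\frac78|Y|$ points of $Y$ have distinct images in $\mathbb F_p^{m+1}$. Every function on $\mathbb F_p^{m+1}$ is a polynomial of degree at most $D$, so the corresponding rows of $(z_k(\bar E)^\nu)$ are linearly independent over $\mathbb F_p$. A minor that is nonzero after this specialization is nonzero in $\mathbb Z[X]$. ∎

### 2.2 Separating Polynomials with Small Coefficients

Cramer's rule would involve determinants whose degree in $X$ is of order $D|Y|$, which is far too large. We use counting instead. Fix an integer $A\ge1$ with

$$
(1+3/A)(1+1/A)^{md}\le 7/6,
$$

and let $\mathcal P$ be the set of $P\in\mathbb Z[X,Z]$ with $\deg P\le(A+1)D$ and $|P|_1\le N^{(A+1)D}$.

Given a linear ordering of $Y\subset B_N$, call $k\in Y$ *free* if there is a $P\in\mathcal P$ such that $P[k]\ne0$ and $P[l]=0$ for every $l\in Y$ that precedes $k$.

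**Claim 2.2.** *In every ordering of every $Y\subset B_N$, at least $\frac34|Y|$ points are free.*

*Proof.* By Claim 2.1 we can select $r\ge\frac78|Y|$ exponents $\nu$ whose columns are linearly independent. Put

$$
H=N^{AD},\qquad M=\binom{AD+md}{md},\qquad M'=\binom{(A+1)D+md}{md}\le(1+1/A)^{md}M .
$$

Let $\mathcal Q$ consist of all sums $Q=\sum_\nu g_\nu(X)Z^\nu$ over the selected exponents, where $g_\nu$ has degree at most $AD$ and coefficients in $\{0,\dots,H-1\}$. Then $|\mathcal Q|=H^{Mr}$, and the map $Q\mapsto(Q[k])_{k\in Y}$ is injective on $\mathcal Q$.

The number $rM$ is bounded by a fixed power of $N$, while $D\ge N$. So the difference of two elements of $\mathcal Q$ lies in $\mathcal P$. Moreover, by (2.1), $Q[k]$ has degree at most $(A+1)D$ and

$$
2|Q[k]|_1+1\le 2rMH(dN^2)^D+1\le HN^{3D}=H^{1+3/A}.
$$

Thus, for each $k$, the polynomial $Q[k]$ takes at most $H^{(1+3/A)M'}$ values as $Q$ ranges over $\mathcal Q$.

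If $Q\ne Q'$ belong to $\mathcal Q$, the first $k$ with $Q[k]\ne Q'[k]$ is free, as witnessed by $Q-Q'$. So $Q$ is determined by its values at the free points. If there are $f$ free points, then $H^{Mr}\le H^{(1+3/A)M'f}$, which gives $f\ge\frac67r\ge\frac34|Y|$. ∎

**Claim 2.3.** *Every $Y\subset B_N$ has a subset $Y^*$ with $|Y^*|\ge|Y|/3$ such that, for each $k\in Y^*$, there is a $P_k\in\mathbb Z[X,Z]$ with*

$$
P_k[k]\neq0,\qquad P_k[l]=0\quad(l\in Y\setminus\{k\}),
$$

$$
\deg P_k\le CD\log N,\qquad \log|P_k|_1\le CD\log^2N .
$$

*Proof.* Order $Y$ uniformly at random, and let $\pi_k$ be the probability that $k$ is not free. By Claim 2.2 the average of the $\pi_k$ is at most $1/4$. Hence $Y^*=\{k:\pi_k\le3/8\}$ has at least $|Y|/3$ elements.

Fix $k\in Y^*$. Any other $l\in Y$ precedes $k$ with probability $1/2$, so

$$
\Pr(k\text{ is free and }l\text{ precedes }k)\ge\tfrac12-\tfrac38=\tfrac18 .
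$$

Take $q=\lceil8\log|B_N|\rceil$ independent orderings. Since $|Y|(7/8)^q<1$, there is an outcome in which, for every $l\ne k$, this event occurs in at least one ordering. For each of these orderings in which $k$ is free, take a witness from $\mathcal P$, and let $P_k$ be the product of the witnesses.

Then $P_k[l]=0$ for all $l\in Y\setminus\{k\}$, and $P_k[k]\ne0$ because $\mathbb Z[X]$ is an integral domain. There are at most $q\le C\log N$ factors, which gives the bounds. ∎

### 2.3 Interpolation for Almost Every Direction

It remains to substitute a real matrix for $X$. Let $E$ be uniformly distributed on $[-1,1]^{m\times d}$. We need the following standard estimate.

**Claim 2.4.** *If $g\in\mathbb Z[X]$ is nonzero, $\deg g\le n$ and $0<\delta<1$, then $\Pr(|g(E)|<\delta^n)\le n\delta$.*

*Proof.* We use induction on the number of variables. A nonzero integer has modulus at least one. In general, let $j$ be the degree of $g$ in the first variable and $g_1$ its leading coefficient, so $\deg g_1\le n-j$. Outside an event of probability at most $(n-j)\delta$, we have $|g_1(E)|\ge\delta^{n-j}$. Given such values of the other variables, the first variable lies within $\delta$ of one of the $j$ complex roots with probability at most $j\delta$. Otherwise $|g(E)|\ge|g_1(E)|\delta^j\ge\delta^n$. ∎

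**Theorem 2.5.** *For almost every $E\in[-1,1]^{m\times d}$ the following holds. For every $\kappa>\gamma$ and all sufficiently large $N$, there are polynomials $L_k\in\mathbb R[Z]$, $k\in B_N$, with*

$$
L_k(z_l(E))=\delta_{kl}\quad(l\in B_N),\qquad \deg L_k\le N^\kappa,\qquad |L_k|_1\le\exp(N^\kappa).
$$

*Proof.* Apply Claim 2.3 to $B_N$, remove the subset obtained, and repeat. This partitions $B_N$ into classes $Y_1,\dots,Y_s$ with $s\le C\log N$. For $k\in Y_i$, we have $P_k[l]=0$ at every other point $l$ of $Y_i\cup\dots\cup Y_s$. The classes and the polynomials do not depend on $E$.

Each $g_k=P_k[k]$ is a nonzero integer polynomial of degree at most $n=\lceil CD\log N\rceil$. Use Claim 2.4 with $\delta=(N^2n|B_N|)^{-1}$. With probability at least $1-N^{-2}$,

$$
|g_k(E)|\ge\exp(-CD\log^2N)\quad\text{for all }k\in B_N. \tag{2.2}
$$

By the Borel–Cantelli lemma, almost every $E$ satisfies (2.2) for all large $N$.

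For such $E$ and $N$, put $Q_k=P_k(E,\cdot)/g_k(E)$. Both $|Q_k|_1$ and the values $|Q_k(z_l(E))|$ are at most $\exp(CD\log^2N)$. The matrix $\big(Q_k(z_l(E))\big)_{k,l}$ equals $I+U$, where $U_{kl}=0$ unless $l$ lies in a strictly earlier class than $k$. Hence $U^s=0$, and the entries of

$$
(I+U)^{-1}=\sum_{j<s}(-U)^j
$$

have modulus at most $\exp(CD\log^3N)$. The polynomials $L_k=\sum_l\big((I+U)^{-1}\big)_{kl}\,Q_l$ have the required values, and they satisfy the stated bounds whenever $\kappa>\gamma+\varepsilon$ and $N$ is large. Finally, intersect the sets of full measure obtained for $\varepsilon=1/2,1/3,\dots$ ∎

Let $\mathcal G$ be the set of row spaces of the rank-$m$ matrices that satisfy Theorem 2.5. The map sending a rank-$m$ matrix in $(-1,1)^{m\times d}$ to its row space is a submersion onto the Grassmannian. By Fubini's theorem, $\mathcal G$ contains almost every $m$-dimensional subspace.

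## 3. Error Analysis: Stability and Its Cost

From now on, the positive constants $C$ and $c$ may depend on the sensors, the equation and the exponent $\kappa$. They do not depend on $N$, on the solution, or on $T\le1$.

### 3.1 Connection with the Heat Equation

As in [17, §5.2], the substitution $u=\exp\big(\mathbf c\cdot x/2\mu-|\mathbf c|^2t/4\mu\big)v$ removes the wind. The exponential factor is bounded above and below on bounded time intervals. A translation, a dilation and a rescaling of time then give $v_t=\Delta v$ on $(0,\pi)^d$, and leave the direction of each sensor unchanged. None of our conclusions is affected, so we work with this equation and allow complex solutions.

Odd reflection across the faces gives

$$
v(x,t)=\sum_{k\in\mathbb Z^d}a_ke^{ik\cdot x-|k|^2t},\qquad \|v(t)\|^2:=\sum_k|a_k|^2e^{-2|k|^2t}, \tag{3.1}
$$

where $a_k$ is odd in each coordinate of $k$. The norm in (3.1) is a constant multiple of the $L^2$ norm.

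Let $\mathcal V_N$ be the space of such solutions with $a_k=0$ outside $B_N$. It has dimension $N^d$. Write

$$
\mathcal O_T(v)=\|v\|_{L^1(\Sigma\times(0,T))}.
$$

### 3.2 Upper Bound

Let $\Sigma$ be one flat sensor with center $x_0$, whose direction is the row space of a rank-$m$ matrix $E$. Write $z_k=z_k(E)$. Each polynomial gives a linear functional of the coefficients $a_k$ that the data control.

**Claim 3.1.** *For all large $N$ and all integers $n\ge1$, there are weights $w_k$, $k\in B_N$, with $\frac12e^{-d}\le|w_k|\le1$, such that*

$$
\Big|\sum_{k\in B_N}a_kw_kP(z_k)\Big|\le C\,|P|_1\,\big(2(n+2)N^2\big)^{n+m+1}\,\mathcal O_{N^{-2}}(v)
$$

*for every $v\in\mathcal V_N$ and every $P\in\mathbb C[Z]$ of degree at most $n$. The constant $C$ does not depend on $n$.*

*Proof.* Let $h=N^{-2}$ and $f(s,t)=v(x_0+E^{\mathsf T}s,t)$. For large $N$ and $s\in[0,h]^m$, the point $x_0+E^{\mathsf T}s$ lies in $\Sigma$, and $|s\cdot Ek|\le1$ for all $k\in B_N$.

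Take the $(n+2)$-fold convolution of the uniform probability density on $[0,h/(n+2)]$, and let $\chi$ be the tensor product of $m+1$ copies of it. Then $\chi$ is a $C^n$ probability density supported in $[0,h]^{m+1}$, and

$$
\|\partial^\nu\chi\|_\infty\le\big(2(n+2)/h\big)^{n+m+1}\qquad(|\nu|\le n).
$$

Define

$$
w_k=e^{ik\cdot x_0}\int\chi(s,t)\,e^{is\cdot Ek-|k|^2t}\,ds\,dt .
$$

The integral has modulus at most one and real part at least $e^{-d}\cos 1$. Moreover,

$$
\sum_ka_kw_kP(z_k)=\int\chi\cdot P(-i\partial_s,-\partial_t)f\ ds\,dt .
$$

Integrating by parts moves all derivatives to $\chi$ and gives the estimate. ∎

The next claim is a form of the Lebeau–Robbiano method [11, 13]. It is proved in Appendix B.

**Claim 3.2.** *Let $0<\kappa<2$, and suppose that for all large $N$,*

$$
\|v(0)\|\le\exp(N^\kappa)\,\mathcal O_{N^{-2}}(v)\qquad(v\in\mathcal V_N). \tag{3.2}
$$

*Then every solution satisfies $\|v(T)\|\le\exp\big(CT^{-\kappa/(2-\kappa)}\big)\,\mathcal O_T(v)$ for $0<T\le1$.*

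By the Cauchy–Schwarz inequality, this gives $K_\Sigma(T)\le\exp(CT^{-\kappa/(2-\kappa)})$. For $T>1$ we have $K_\Sigma(T)\le K_\Sigma(1)$.

### 3.3 Lower Bound and the Dimension Threshold

**Claim 3.3.** *Let $\Sigma$ be a finite union of flat sensors of dimension $m$.*

1. *If $d\le2m+1$, then $K_\Sigma(T)\ge\exp(cT^{-\beta})$ for all small $T$.*
2. *If $d\ge2m+2$, then $K_\Sigma(T)=\infty$ for every $T>0$.*

*Proof.* Suppose there are $J$ sensors. Parametrize them by $x_j+E_j^{\mathsf T}s$, where $E_j$ has orthonormal rows. On each sensor, $|s\cdot E_jk|\le C_0N$ for $k\in B_N$.

Let $v\in\mathcal V_N$ with $\|v(0)\|=1$, so that $\sum|a_k|\le CN^{d/2}$. Put $f_j(s,t)=v(x_j+E_j^{\mathsf T}s,t)$. If the Taylor series of $f_j$ at the origin has no terms of degree less than $n$, then expanding each exponential gives

$$
|f_j(s,t)|\le CN^{d/2}\sum_{q\ge n}\frac{y^q}{q!}\le CN^{d/2}\Big(\frac{ey}{n}\Big)^n,\qquad y=C_0N+dN^2t, \tag{3.3}
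$$

provided that $ey/n\le1/2$.

*Part 1, when $m+1<d$.* Here $1<\gamma<2$ and $\beta=\gamma/(2-\gamma)$. Take

$$
N=\lfloor c_0T^{-1/(2-\gamma)}\rfloor,\qquad n=\big\lfloor(N^d/2J)^{1/(m+1)}\big\rfloor .
$$

Then $n$ is of order $N^\gamma$, and hence of order $T^{-\beta}$. Vanishing to order $n$ on all sensors imposes at most $Jn^{m+1}<N^d$ linear conditions, so a normalized $v\in\mathcal V_N$ satisfies them.

If $c_0$ is small and then $T$ is small, we have $C_0N+dN^2T\le e^{-3}n$. By (3.3), $|v|\le CN^{d/2}e^{-2n}$ on $\Sigma\times(0,T)$. On the other hand, $\|v(T)\|\ge e^{-dN^2T}\ge e^{-n/2}$. Hence $K_\Sigma(T)\ge e^n$ for small $T$.

*Part 1, when $m+1=d$.* Here $\beta=1$, and the usual Gaussian bound applies. Fix a nonzero $v(0)\ge0$ supported in a ball at positive distance from $\Sigma$. Comparison with the heat equation on $\mathbb R^d$ gives $0\le v\le Ce^{-c/T}$ on $\Sigma\times(0,T)$, while $\|v(T)\|\ge\|v(1)\|>0$.

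*Part 2.* At most $dN^2$ distinct eigenvalues occur in $\mathcal V_N$, so one of them has multiplicity at least $N^{d-2}/d\ge N^{2m}/d$ in $\mathcal V_N$. Take $n=\lfloor cN^2\rfloor$ with $Jn^m<N^{2m}/d$. Then some normalized $v$ in this eigenspace has every $f_j(\cdot,0)$ vanishing to order $n$ at $s=0$.

For this solution $|v(x,t)|\le|v(x,0)|$. The expansion (3.3), taken in $s$ alone at $t=0$, gives

$$
\sup_{\Sigma\times(0,\infty)}|v|\le CN^{d/2}(eC_0N/n)^n\le\exp(-cN^2\log N).
$$

Since $\|v(T)\|\ge e^{-dN^2T}$, letting $N\to\infty$ shows that $K_\Sigma(T)=\infty$. ∎

**Theorem 3.4.** *Let $1\le m<d$, and consider (1.1) with any $\mathbf c\in\mathbb R^d$ and $\mu>0$.*

1. *Suppose $d\le2m+1$. There is a set $\mathcal G$ of directions of full measure, depending only on $m$ and $d$, such that every flat sensor with direction in $\mathcal G$ is stable and satisfies (1.3), whatever its center and radius. No finite union of flat sensors of dimension $m$ has a smaller exponent.*
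2. *Suppose $d\ge2m+2$. Then $K_\Sigma(T)=\phi_\Sigma(T)=\infty$ for every $T>0$ and every finite union $\Sigma$ of flat sensors of dimension $m$.*

*Proof.* Let $d\le 2m+1$, take $\mathcal G$ from §2.3, and fix $\gamma<\kappa'<\kappa<2$. Apply Claim 3.1 to the polynomials $L_k$ that Theorem 2.5 gives for the exponent $\kappa'$. For large $N$ and $v\in\mathcal V_N$,

$$
|a_k|\le\exp(CN^{\kappa'}\log N)\,\mathcal O_{N^{-2}}(v)\qquad(k\in B_N).
$$

This implies (3.2). By Claim 3.2 the sensor is stable, and $K_\Sigma(T)\le\exp(CT^{-\kappa/(2-\kappa)})$ for $T\le1$. As $\kappa$ decreases to $\gamma$, the exponent decreases to $\gamma/(2-\gamma)=\beta$.

Claim 3.3 gives the matching lower bound and part 2. The statements about $\phi_\Sigma$ follow from Appendix A. ∎

*Remark 1.* For beams, recording over a time interval cannot be replaced by finitely many snapshots. With finitely many beams and finitely many measurement times, some normalized $v\in\mathcal V_N$ vanishes to order $\lfloor cN^d\rfloor$ along each beam, at its center, at each of those times. The data are then at most $\exp(-cN^d\log N)$, and the proof of Claim 3.3(2) applies for every $d\ge2$.

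## 4. Two- and Three-Dimensional LIDAR Problem

Theorem 3.4 concerns almost every direction, whereas the LIDAR of [17] chooses from a prescribed list. In two dimensions we can decide every such design. In three dimensions we show that the exceptional directions are dense.

### 4.1 Every Direction in Two Dimensions

A line cannot distinguish a frequency from its mirror image in that line. The boundary condition supplies a second reflection, and the two compose to a rotation. Composing reflections is a familiar way to prove uniqueness [1, 10]. To obtain stability, we show that an orbit of this rotation cannot stay near the lattice for long.

Identify $\mathbb R^2$ with $\mathbb C$ and $\mathbb Z^2$ with $\mathbb Z[i]$. Let the beam have direction $e^{i\theta}$, and put

$$
E=(\cos\theta,\sin\theta),\qquad Rx=e^{2i\theta}\bar x,\qquad\delta=\frac1{10N}.
$$

Call $k\in B_N$ *resonant* if $|Rk-k'|<\delta$ for some $k'\in B_N$. This $k'$ is unique, and we call its conjugate $k^+=\overline{k'}\in B_N$ the *successor* of $k$.

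**Claim 4.1.** *For large $N$ and $v\in\mathcal V_N$, with $G=\exp(CN\log N)$,*

$$
|a_k|\le\begin{cases}G\,\mathcal O_{N^{-2}}(v)&\text{if $k$ is not resonant},\\[2pt] G\,\big(\mathcal O_{N^{-2}}(v)+|a_{k^+}|\big)&\text{if $k$ is resonant}.\end{cases}
$$

*Proof.* We build a polynomial from factors that vanish on lines, a standard device (see for example [12]). Write $x=(\xi+i\eta)e^{i\theta}$, so that $R$ changes the sign of $\eta$. To an affine function $q=q_0+q_1\xi+q_2\eta$ with complex coefficients, associate

$$
\tilde q(Z_1,Z_2)=(q_0+q_1Z_1)^2-q_2^2\,(Z_2-Z_1^2).
$$

Then $\tilde q(z_l)=q(l)\,q(Rl)$ for every $l$.

Fix $k$, and let $j_0$ be an integer nearest to $\operatorname{Re}Rk$. Let $P$ be the product of the $\tilde q$ over the following functions:

- $q(x)=\operatorname{Re}x-j$, for integers $|j|\le N$ with $j\notin\{\operatorname{Re}k,\,j_0\}$;
- $q(x)=x-l$, for $l\in B_N\setminus\{k\}$ with $\operatorname{Re}l\in\{\operatorname{Re}k,\,j_0\}$ and $|Rk-l|\ge\delta$.

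There are at most $3(2N+1)$ factors. Each satisfies $|\tilde q|_1\le CN^2$, $|q(k)|\ge1$ and $|q(Rk)|\ge\delta$. So $P$ has degree at most $CN$, and the quantities $|P|_1$, $\max_{l\in B_N}|P(z_l)|$ and $1/|P(z_k)|$ are at most $\exp(CN\log N)$.

By construction, $P(z_l)=0$ for all $l\in B_N\setminus\{k\}$, except possibly for $l=k'$ when $k$ is resonant. Now apply Claim 3.1. In the resonant case, $|a_{k'}|=|a_{k^+}|$ because the coefficients are odd in the second coordinate. ∎

**Claim 4.2.** *Let $\theta\notin\frac\pi4\mathbb Z$ and let $N$ be large. If $k_0\ne0$, and $k_j$ is resonant with $k_{j+1}=k_j^+$ for $0\le j<J$, then $2^J\le2N^2$.*

*Proof.* We may assume $J\ge1$. Put $\zeta=e^{-2i\theta}$, so that $|k_{j+1}-\zeta k_j|<\delta$. Then

$$
\big||k_{j+1}|^2-|k_j|^2\big|<2\sqrt2N\delta<1,
$$

so all the $k_j$ have the same modulus. For $0<j<J$, the Gaussian integer

$$
k_{j+1}k_{j-1}-k_j^2=(k_{j+1}-\zeta k_j)k_{j-1}-(k_j-\zeta k_{j-1})k_j
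$$

also has modulus less than one, so it vanishes. Hence $k_j=\omega^jk_0$, where $\omega=k_1/k_0\in\mathbb Q(i)$ satisfies $|\omega|=1$ and $|\omega-\zeta|<\delta$.

By assumption $\zeta\notin\{\pm1,\pm i\}$, so the same is true of $\omega$ when $N$ is large. Thus $\omega$ is not a Gaussian integer, and some Gaussian prime divides its reduced denominator. Since $\omega^Jk_0\in\mathbb Z[i]$, the $J$-th power of this prime divides $k_0$. Taking norms gives $2^J\le|k_0|^2\le2N^2$. ∎

**Theorem 4.3.** *Let $d=2$. Every beam that is not parallel to a side or a diagonal of $\Omega$ is stable and satisfies (1.3) with $\beta=1$. A finite family of beams lying on lines through the center of $\Omega$ is stable if and only if at least one of them does not lie on a symmetry axis of the square.*

*Proof.* Let $v\in\mathcal V_N$. By oddness, $a_0=0$. By Claim 4.2, the successors of any $k\neq0$ reach a non-resonant point within $\log_2(2N^2)$ steps. Iterating Claim 4.1 along this chain gives

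$$
|a_k|\le\exp(CN\log^2N)\,\mathcal O_{N^{-2}}(v).
$$

So (3.2) holds for every $\kappa>1$. Claims 3.2 and 3.3 and Appendix A give the first statement, and with it the sufficiency in the second.

For necessity, consider the Dirichlet eigenfunction

$$
\sin(\pi x_1)\sin(2\pi x_2)-\sin(2\pi x_1)\sin(\pi x_2)
$$

on $(-1,1)^2$. It vanishes on all four symmetry axes. By §3.1 it yields a nonzero solution of (1.1) that vanishes there at all times. ∎

*Remark 2.* Claim 3.2 uses only the $L^1$ norm of the data. Combining it with $\|v(T)\|_{L^\infty}\le C_T\|v(T/2)\|$ gives

$$
\|v(T)\|_{L^\infty}\le C_T\int_0^T\sup_\Sigma|v(\cdot,t)|\,dt
$$

for the stable beams above. This is the form of observability asked for in [9].

### 4.2 Rational Directions in Three Dimensions

**Theorem 4.4.** *Let $d=3$, and let $\Sigma$ be a finite union of beams, each parallel to an integer vector. Then some nonzero solution of (1.1) vanishes on $\Sigma\times(0,\infty)$.*

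*Proof.* Work on $(0,\pi)^3$, and let $n$ be a product of distinct primes $p\equiv3\pmod4$. By a formula of Hurwitz (see [5]), the equation $|k|^2=n^2$ has exactly $6\prod_{p\mid n}(p+2)$ solutions in $\mathbb Z^3$. Only six of them have a zero coordinate, because $n^2$ is not a sum of two nonzero squares. The Dirichlet eigenspace for $n^2$ therefore has dimension

$$
\frac34\Big(n\prod_{p\mid n}\Big(1+\frac2p\Big)-1\Big).
$$

Since $\sum_{p\equiv3\,(4)}1/p$ diverges, the ratio of this dimension to $n$ is unbounded.

On a line $x_0+se$ with $e\in\mathbb Z^3$, each function in the eigenspace is a trigonometric polynomial in $s$ of degree at most $n|e|$. Vanishing on $\Sigma$ thus imposes at most $Cn$ linear conditions. For a suitable $n$, a nonzero eigenfunction satisfies all of them. ∎

The norm of a fixed eigenfunction on a beam depends continuously on the direction. So for a fixed center, length and time, and for any bound $M$, we have $K_\Sigma(T)>M$ near every rational direction. By Baire's theorem, the unstable directions in three dimensions form a residual set, although by Theorem 3.4 they have measure zero.

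## 5. Discussion

A LIDAR that records over a time interval needs only one well-chosen beam, in both two and three dimensions. Further beams can improve the constants, which is what a design optimization such as that of [17] achieves, but they cannot change the exponent in (1.3). The wind affects neither the exponent nor which designs are stable. The upper bound in Theorem 3.4 does not use the oddness of the coefficients, so it also holds for the heat equation on the cube with periodic or Neumann conditions.

Three questions remain open. First, our proof gives no explicit stable direction in three dimensions, and we do not know whether $(1,\sqrt2,\sqrt3)$ is stable. Second, the lower bound has the form $\exp(cT^{-\beta})$, and we do not know whether the $o(1)$ in the upper bound can be removed. Third, §2 relies on the integer frequencies of the cube. It would be interesting to know for which other three-dimensional domains almost every beam is stable.

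## References

[1] M.L. Agranovsky and E.T. Quinto, *Injectivity sets for the Radon transform over circles and complete systems of radial functions*, J. Funct. Anal. 139 (1996), pp. 383–414.

[2] F. Ammar Khodja, A. Benabdallah, M. González-Burgos, M. Morancey, and L. de Teresa, *New results on biorthogonal families in cylindrical domains and controllability consequences*, preprint (2024).

[3] J. Apraiz, L. Escauriaza, G. Wang, and C. Zhang, *Observability inequalities and measurable sets*, J. Eur. Math. Soc. 16 (2014), pp. 2433–2475.

[4] N. Burq and I. Moyano, *Propagation of smallness and control for heat equations*, J. Eur. Math. Soc. 25 (2023), pp. 1349–1377.

[5] S. Cooper and M.D. Hirschhorn, *Results of Hurwitz type for three squares*, Discrete Math. 274 (2004), pp. 9–24.

[6] S. Dolecki, *Observability for the one-dimensional heat equation*, Studia Math. 48 (1973), pp. 291–305.

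[7] A.V. Fursikov and O.Yu. Imanuvilov, *Controllability of Evolution Equations*, Seoul National University, 1996.

[8] J. Galkowski and M. Léautaud, *Control from an interior hypersurface*, Trans. Amer. Math. Soc. 373 (2020), pp. 3177–3233.

[9] A.W. Green, K. Le Balc'h, J. Martin, and M.-A. Orsoni, *On the dimension of observable sets for the heat equation*, arXiv:2407.20954 (2024).

[10] P. Jaming and K. Kellay, *A dynamical system approach to Heisenberg uniqueness pairs*, J. Anal. Math. 134 (2018), pp. 273–301.

[11] G. Lebeau and L. Robbiano, *Contrôle exact de l'équation de la chaleur*, Comm. Partial Differential Equations 20 (1995), pp. 335–356.

[12] W. Li, *Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry*, arXiv:2407.10313 (2024).

[13] L. Miller, *A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups*, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), pp. 1465–1485.

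[14] J. Radhakrishnan, *An entropy proof of Bregman's theorem*, J. Combin. Theory Ser. A 77 (1997), pp. 161–164.

[15] E.H. Samb, *Internal null-controllability of the N-dimensional heat equation in cylindrical domains*, C. R. Math. Acad. Sci. Paris 353 (2015), pp. 925–930.

[16] C.L. Siegel, *Über einige Anwendungen diophantischer Approximationen*, Abh. Preuss. Akad. Wiss. Phys.-Math. Kl. (1929).

[17] J. Yu and M. Anitescu, *Solving optimal experimental design with sequential quadratic programming and Chebyshev interpolation*, arXiv:1912.06622 (2019).

[18] *Observability inequalities for heat equations with critical log-type Hausdorff content*, arXiv:2612.09649 (2026).

## Appendix A. The Design Criterion and the Observability Constant

We show that

$$
K_\Sigma(T)^2\le\phi_\Sigma(T)\le\|S_{T/4}\|_{\rm HS}^2\,K_\Sigma(T/4)^2 .
$$

By §3.1, the Hilbert–Schmidt norm of $S_t$ is finite for all $t>0$, and its square is at most $Ct^{-d/2}$ for $t\le1$. So stability, the exponent in (1.3) and the lower bounds all pass from $K_\Sigma$ to $\phi_\Sigma$.

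Put $W_\alpha=(\mathcal F^*\mathcal F+\alpha I)^{-1/2}$, so that $\phi_\Sigma(T)=\sup_\alpha\|S_TW_\alpha\|_{\rm HS}^2$. The operator norm is at most the Hilbert–Schmidt norm, so

$$
\|S_Tu_0\|^2\le\phi_\Sigma(T)\big(\|\mathcal Fu_0\|^2+\alpha\|u_0\|^2\big).
$$

Letting $\alpha\to0$ gives the first inequality.

For the second, apply (1.2) on the interval $(T/2,3T/4)$:

$$
\|S_{3T/4}u_0\|\le K_\Sigma(T/4)\,\|\mathcal Fu_0\|\le K_\Sigma(T/4)\,\|W_\alpha^{-1}u_0\| .
$$

Hence $\|S_TW_\alpha\|_{\rm HS}\le\|S_{T/4}\|_{\rm HS}\,\|S_{3T/4}W_\alpha\|\le\|S_{T/4}\|_{\rm HS}\,K_\Sigma(T/4)$. ∎

## Appendix B. Proof of Claim 3.2

Let $v$ be any solution, and write $\mathcal O=\mathcal O_T(v)$. For large $N$, put $\tau=14N^{\kappa-2}\ge N^{-2}$, and suppose that $0\le a$ and $a+2\tau\le T$. Split $v=v'+v''$, where $v'\in\mathcal V_N$ contains the frequencies in $B_N$.

For $t\ge a+\tau$, both $\|v''(t)\|$ and $\sup_x|v''(x,t)|$ are at most

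$$
\Big(\sum_{k\notin B_N}e^{-2|k|^2\tau}\Big)^{1/2}\|v(a)\|
\le e^{-N^2\tau/2}\Big(\sum_{k\in\mathbb Z^d}e^{-|k|^2\tau}\Big)^{1/2}\|v(a)\|
\le CN^{d/2}e^{-7N^\kappa}\|v(a)\| .
$$

Apply (3.2) to $v'=v-v''$ on the time interval $(a+\tau,\,a+\tau+N^{-2})$. For large $N$ this gives

$$
\|v(a+2\tau)\|\le\|v(a+\tau)\|\le e^{N^\kappa}\mathcal O+e^{-5N^\kappa}\|v(a)\| . \tag{B.1}
$$

Now take $N_0=\lceil C_1T^{-1/(2-\kappa)}\rceil$ and

$$
N_j=2^jN_0,\qquad M_j=N_j^\kappa,\qquad \tau_j=14N_j^{\kappa-2}.
$$

If $C_1$ is large, then (B.1) is valid for every $N_j$, and $\sum_j2\tau_j\le T$. Set $t_0=T$ and $t_{j+1}=t_j-2\tau_j$. Then

$$
\|v(t_j)\|\le e^{M_j}\mathcal O+e^{-5M_j}\|v(t_{j+1})\|\qquad(j\ge0).
$$

We iterate this inequality. The remainder tends to zero because $\|v(t_j)\|\le\|v(0)\|$. Since $M_j\le4M_{j-1}$,

$$
\|v(T)\|\le\Big(e^{M_0}+\sum_{j\ge1}e^{M_j-5M_{j-1}}\Big)\mathcal O\le\big(e^{M_0}+C\big)\,\mathcal O .
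$$

Finally, $M_0\le CT^{-\kappa/(2-\kappa)}$, which proves the claim. ∎
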